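# Dimension-Free Mask-Conditional Coverage with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are missing, a prediction set should cover the response conditionally on the pattern of missing values, or mask. In high dimension, the mask of a test point has almost never been seen before. The available distribution-free methods then need exponentially many calibration points, or hide a fixed share of the test features. We show that hiding an arbitrarily small share is enough. Our method deletes calibration features at random, with a tilt towards the test mask, and extrapolates in the tilt. Suppose that features are missing independently and completely at random, at unknown rates, and that we accept about $1+\kappa$ times as many missing values at test time. For any predictor and any data distribution, the mean squared error of the mask-conditional coverage is then $O(n^{-\theta})$, with $\theta=\log(1+\kappa)/\log(1+1/\kappa)$, whatever the dimension. No rule that hides this many features and thresholds the score has a better exponent. We also show that reaching the oracle length, with valid coverage on most masks, takes between $e^{c\sqrt d}$ and $e^{C\sqrt d\log d}$ calibration points in dimension $d$. This last lower bound holds for all methods.

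## 1 Introduction

Conformal prediction turns any fitted model into prediction sets with marginal coverage $1-\alpha$ (Vovk et al., 2005). Zaffran et al. (2023) observed that, with missing covariates, this average hides large differences between masks. They proposed *mask-conditional validity* (MCV) as the proper goal. They pursued it by *missing data augmentation* (MDA), which hides further values to make calibration and test points comparable.

The obstacle is the number of masks. Suppose that each of $d$ features is observed independently with probability $q$.

- CP-MDA-Exact uses only the calibration points that observe all the test features. It needs about $q^{-qd}$ points to return a bounded set.
- CP-MDA-Nested uses every calibration point, but compares it with the test point on their common features only. The observation rate drops from $q$ to $q^2$. Its generalization CP-MDA-Nested$^\star$ is MCV at level $1-2\alpha$ (Zaffran et al., 2024).

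Later methods allow more general missingness mechanisms but keep this obstacle. They require a known likelihood ratio (Fan et al., 2025), or carry an approximation error on unseen masks (Fan et al., 2026), or pool masks conservatively under a dominance assumption (Moayedikia, 2026). The last work also notes a barrier, derived from Areces et al. (2024). For uniformly distributed masks, any choice of one threshold per mask has an average coverage error of order at least $\sqrt{2^d/n}$, once $n\gtrsim 2^d$.

We ask how much of the test point must be hidden to remove the dependence on the number of masks.

### Contributions

After some background (Section 2), Section 3 presents the idea. Deletion can move the mask of a calibration point part of the way towards the test mask, and extrapolation covers the rest.

Section 4 explains which guarantee to aim for. If validity is required on *every* mask, the drop from $q$ to $q^2$ is unavoidable in the worst case without exponentially many points. We therefore control the conditional coverage in mean square over the test mask.

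Our main contribution is in Section 5. **Hiding an arbitrarily small share of the test features gives mask-conditional coverage at a polynomial rate that does not depend on the dimension** (Theorem 5.1). Nothing is assumed on the predictor or on the law of the features and response. The error bound is two-sided and the missing rates are unknown. We also determine the optimal exponent (Theorem 5.5).

Finally, Section 6 turns to length. The number of calibration points needed to match the oracle on most masks is exponential in $\sqrt d$, up to a logarithm in the exponent (Theorem 6.2).

## 2 Background

**Setting.** We have $n$ calibration points and one test point $(X^{(i)},M^{(i)},Y^{(i)})_{i\le n+1}$, with $X^{(i)}\in\mathbb R^d$ and masks $M^{(i)}\in\{0,1\}^d$. We identify a mask with its set of observed features $T_i\subset[d]=\{1,\dots,d\}$. The test mask is $S=T_{n+1}$. Feature $j$ is missing with probability $p_j$.

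**Assumption 1.** The $n+1$ points are i.i.d.

**Assumption 2.** $M$ is independent of $(X,Y)$.

**Assumption 3.** The features are partitioned into known groups $I_j$, and the restrictions of $M$ to the groups are independent.

Assumption 2 is the one under which Zaffran et al. (2023) prove MCV. Assumption 3 is additional. With one feature per group, it is the mechanism of their synthetic and semi-synthetic experiments. Inside a group, such as a panel of laboratory tests, any dependence is allowed.

**Scores.** A conformity score $s_A(x,y)$ is any function of a set $A\subset[d]$, the values $x_A$, and $y$. It is fitted on separate data, for instance by imputation followed by quantile regression, and is treated as fixed. We take it to have values in $\{1,\dots,J\}$, with $J\ge2$, and put $L=\lceil\log_2J\rceil$. A real score is rounded to a grid. The grid can be very fine, since only $L$ enters the coverage bounds.

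**Coverage.** Let $\mathcal D$ consist of the observed calibration data and any random numbers drawn during calibration. We study
$$\mathrm{cov}=\mathbb P\big(Y^{(n+1)}\in\widehat C\ \big|\ \mathcal D,S\big).$$
A method is MCV if $\mathbb E[\mathrm{cov}\mid S]\ge1-\alpha$ almost surely.

**Related techniques.** Adding noise in order to extrapolate it away goes back to Cook and Stefanski (1994). Genans and Scornet (2026) add missing values and extrapolate in the missing rate to debias stochastic gradients. We instead hold the missing rate fixed and extrapolate in the correlation with the test mask. This matters because the law of an arbitrary score can change abruptly with the missing rate. Our bias bound is a low-degree approximation in the spirit of Linial et al. (1993). Analytic extrapolation also governs lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

## 3 Warm-up: imitating the test mask by deletion

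This section is an informal outline. Suppose that each feature is observed independently with a known probability $q=1-p$, and fix $\kappa\in(0,1)$.

Keep each observed test feature with probability $a=q/(q+\kappa p)$, and call the resulting set $A$. On average, at most $\kappa pd$ features are hidden. We want the law of the test score $s_A(X,Y)$ given $S$.

Now keep each observed feature $j$ of a calibration point with probability
$$(1-\rho)a+\rho\,\frac aq\,\mathbf 1\{j\in S\}.$$
The resulting set $A_\rho$ satisfies
$$\mathbb P(j\in A_\rho\mid S)=(1-\rho)aq+\rho\,a\mathbf 1\{j\in S\}.$$
At $\rho=1$ this would be exactly the law of $A$ given $S$. However, the keep probability exceeds one as soon as $\rho>\kappa$.

The distribution function of the score under $A_\rho$ is a polynomial $\sum_k\rho^kG_k(S)$. We can sample it on $[0,\kappa]$ and we need its value at $1$. Its degree may be as large as $d$. But on average over $S$, two bounds hold in every dimension:

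- $G_k$ has mean square at most $(1+\kappa/q)^{-k}$;
- $G_k$ can be estimated with variance of order $\kappa^{-k}/n$.

Truncating where they meet gives a squared error of order $n^{-\theta(\kappa,q)}$, where
$$\theta(\kappa,q)=\frac{\log(1+\kappa/q)}{\log(1/\kappa+1/q)}\in(0,1).\tag{1}$$
This exponent decreases with $q$, so $\theta(\kappa,1)=\log(1+\kappa)/\log(1+1/\kappa)$ is the worst case. The limit $\kappa=1$, where $\theta=1$, is the amount of masking used by CP-MDA-Nested.

## 4 Challenge: validity on every mask costs a second erasure

The outline averages over the test mask. The next result, proved in Appendix B, shows that this cannot be avoided. We write $|\widehat C|$ for Lebesgue measure.

**Proposition 4.1.** *Fix a mask distribution and $b\in[d]$. There is a law of $(X,Y)$, with $Y$ uniform on $[0,1]$ and determined by any $b$ of the features, with the following property. If a method is MCV for all laws of $(X,Y)$ under Assumptions 1 and 2, then under this law*
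$$\mathbb E\big[\,|\widehat C|\ \big|\ S=S_0\big]\ \ge\ 1-\alpha-n\,\mathbb P(|T_1\cap S_0|\ge b)$$
*for every mask $S_0$ of positive probability.*

Take independent observation rates $q$, a small $\eta>0$, and $b=\lceil(q^2+2\eta)d\rceil$. A typical test point then determines its response exactly. Yet by Hoeffding's inequality, every mask with $|S_0|\le(q+\eta)d$ receives a set of expected length at least $1-\alpha-ne^{-2\eta^2d}$. Unless $n$ is exponential in $d$, this is no better than ignoring the features.

The procedure of Section 3 keeps a fraction $q^2/(q+\kappa p)>q^2$ of the features. It therefore operates where informative validity on every mask is impossible in general.

## 5 Achieving dimension-free mask-conditional coverage

### 5.1 Extrapolated missing data augmentation

We replace the unknown rates by leave-one-out frequencies. For a point $i\le n+1$ and a group $j$, put
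$$v_{ij}=T_i\cap I_j,\qquad q_{ij}=\frac1n\#\{i'\ne i:\ v_{i'j}=v_{ij}\},\qquad e_{ij}=\mathbf 1\{v_{ij}=v_{n+1,j}\}.$$
For $\rho\in[0,\kappa]$, a **$\rho$-masking** of point $i$ is a random subset of $T_i$ drawn as follows. Independently for each group $j$, keep $v_{ij}$ with probability
$$\pi_{ij}(\rho)=\frac{(1-\rho)\,q_{ij}+\rho\,e_{ij}}{q_{ij}+\kappa(1-q_{ij})}\in[0,1],\tag{2}$$
and otherwise hide the whole group.

> **Algorithm 1: MDA-Extrapolated**
>
> *Input:* level $1-\alpha$, masking parameter $\kappa\in(0,1)$, tuning parameter $\bar q\in(0,1]$ (by default $\bar q=1$), and $n\ge16/\kappa$ calibration points.
>
> 1. Set $K=\lfloor\log n/\log(1/\kappa+1/\bar q)\rfloor$. For $l=0,\dots,K$, set
> $$\rho_l=\frac1{n+1}+\frac{l\kappa}{4(K+1)^2},\qquad w_l=\prod_{l'\ne l}\frac{1-\rho_{l'}}{\rho_l-\rho_{l'}}.$$
> Set $R=\lceil2\sum_lw_l^2\rceil$.
> 2. For each $i\le n$ and each $l$, draw $R$ independent $\rho_l$-maskings $A_{il1},\dots,A_{ilR}$ of point $i$.
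> 3. For $t=0,\dots,J$, compute
> $$\widehat G(t)=\sum_{l=0}^K\frac{w_l}{nR}\sum_{i=1}^n\sum_{r=1}^R\mathbf 1\{s_{A_{ilr}}(X^{(i)},Y^{(i)})\le t\},$$
> and interpolate linearly on $[0,J]$.
> 4. Let $\hat t$ be the smallest solution of $\widehat G(t)=1-\alpha$.
> 5. Draw a $0$-masking $A$ of the test point and $U$ uniform on $[0,1]$. Output
> $$\widehat C=\{y:\ s_A(X^{(n+1)},y)\le\hat t+U\}.$$

The $w_l$ are the Lagrange weights for extrapolating to $\rho=1$. They sum to one, so $\widehat G(0)=0$, $\widehat G(J)=1$, and $\hat t$ exists. The draws of step 2 belong to $\mathcal D$, while $\mathrm{cov}$ averages over those of step 5.

### 5.2 Finite-sample guarantees

The results of this subsection are proved in Appendix A.

**Theorem 5.1 (Dimension-free coverage).** *Under Assumptions 1–3, the following hold for every dimension $d$, every law of $(X,Y)$ and every score.*

1. *With $\bar q=1$, Algorithm 1 satisfies*
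$$\mathbb E\big[(\mathrm{cov}-(1-\alpha))^2\big]\ \le\ 6L^2\,n^{-\theta(\kappa,1)}.$$
2. *A test feature $j$ that forms its own group is observed but hidden with probability at most $\frac n{n-1}\kappa p_j$. In a group with at most $b$ possible nonempty patterns, this probability is at most $\frac n{n-1}\kappa b$.*
3. *Suppose that all groups are single features, each observed with probability at most $q$. For any $\bar q\in[q,1]$, the mean squared error is at most $6L^2n^{-\theta(\kappa,\bar q)}+d\,e^{-2n(\bar q-q)^2}$.*

By Chebyshev's inequality, the conditional coverage is within $\varepsilon$ of its target except with probability $6L^2n^{-\theta}/\varepsilon^2$. This holds even when all $n+1$ masks are distinct and none contains another.

The hidden share can also vanish. Since $\theta(\kappa,1)\ge\kappa/(2\log(2/\kappa))$, parts 1 and 2 give the following.

**Corollary 5.2.** *Let all groups be single features, let $J$ be polynomial in $n$, and take $\kappa=(\log\log n)^3/\log n$. As $n\to\infty$, $\mathrm{cov}\to1-\alpha$ in mean square, and the expected number of hidden values is a vanishing fraction of the expected number of missing values. Both limits are uniform over $d$, the missing rates, the score and the law of $(X,Y)$.*

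The theorem extends to some mechanisms that are not completely at random. Suppose that each point carries an observed label $W$ in a finite set $\mathcal W$, such as its hospital. Both the population and the missing rates may depend on $W$.

**Corollary 5.3.** *Let the labelled points be i.i.d., with Assumptions 2 and 3 holding conditionally on $W$. Run Algorithm 1 on the calibration points that share the test label, and output all responses if there are fewer than $16/\kappa$ of them. The coverage conditional on $\mathcal D$, the test mask and the test label has mean squared error at most*
$$34L^2\big(|\mathcal W|/(n+1)\big)^{\theta(\kappa,1)}.$$

**Computation.** Algorithm 1 evaluates the score $n^{O(\log\log n)}$ times, whatever $d$. For $\eta\le1/4$, spacing the $\rho_l$ by $\eta\kappa/(K+1)$ reduces this to the polynomial $n^{O(\log(1/\eta))}$. The error bounds are then multiplied by at most $n^{3\eta}$.

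### 5.3 Optimality of the exponent

One could choose the hidden features in a cleverer, data-dependent way, or estimate the threshold differently. Neither improves the exponent.

**Definition 5.4.** A *masking rule* selects, as an arbitrary function of $(\mathcal D,S)$, a distribution $Q$ on the subsets of $S$ and a threshold $t\in[0,J]$. It draws $A\sim Q$ and a uniform $U$, and outputs $\{y:s_A(X^{(n+1)},y)\le t+U\}$.

Some restriction is needed. Returning everything with probability $1-\alpha$, and nothing otherwise, has perfect coverage and is useless.

**Theorem 5.5 (Lower bound).** *Fix $\alpha,p,\kappa\in(0,1)$, and put $q=1-p$ and $\gamma=\kappa p/(q+\kappa p)$. Let Assumptions 1 and 2 hold, with features missing independently at rate $p$. For all large $n$ and all $d\ge\log^4n$, there is a score with $J=2$ that has the following property. If a masking rule hides on average at most $(\gamma+1/\log n)qd$ features under every law of $(X,Y)$, then for some law*
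$$\mathbb E\big[(\mathrm{cov}-(1-\alpha))^2\big]\ \ge\ \frac{c\;n^{-\theta(\kappa,q)}}{d\log^2n},$$
*where $c>0$ depends only on $\alpha,p,\kappa$.*

The proof is in Appendix C, which also checks that Algorithm 1 meets this budget for large $n$. Combine it with Theorem 5.1(3) for $\bar q=q+1/\log n$. In the range $\log^4n\le d\le n^{o(1)}$, where $n$ is already far smaller than the number of masks, **the minimax mean squared error of masking rules is $n^{-\theta(\kappa,q)+o(1)}$**.

Letting $p\to0$ shows that the exponent of Theorem 5.1(1) is the best one that is uniform over missing rates.

## 6 Towards oracle length

We now compare with an oracle that hides nothing, and allow all methods. Proofs are in Appendix D.

Let $Y\in[0,1]$, let $\hat f_B(x)\in[0,1]$ be a fixed predictor based on $x_B$, and let $\varepsilon\in(0,\alpha)$. A **monotone width** is a map $\tau$ from subsets of $[d]$ to $[0,1]$ that is nonincreasing under inclusion and satisfies
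$$\mathbb P\big(|Y-\hat f_B(X)|\le\tau(B)\big)\ge1-\alpha+\varepsilon\qquad\text{for all }B\subset[d].$$
Zaffran et al. (2023) argue that uncertainty should grow when features are removed. When the residual quantiles behave in this way, they are themselves a monotone width. Monotonicity only defines the benchmark here, and is never used for coverage.

**Proposition 6.1.** *Under Assumptions 1–3, run Algorithm 1 at level $1-\alpha+\varepsilon/2$, with $\bar q=1$ and the score $\max(1,\lceil J|y-\hat f_A(x)|\rceil)$. Put $\delta=96L^2n^{-\theta(\kappa,1)}/\varepsilon^2$. Then $\mathbb P(\mathrm{cov}<1-\alpha)\le\delta$, and every monotone width $\tau$ satisfies*
$$\mathbb E|\widehat C|\ \le\ 2\,\mathbb E\tau(S)+\frac8\varepsilon\,\mathbb E[\tau(A)-\tau(S)]+2\delta+\frac4J.$$

Only the second term of the excess length can depend on the dimension. It measures how much the oracle itself suffers from slightly higher missing rates. With one feature per group, it is always small once $\kappa\ll1/\sqrt d$, because $A$ and $S$ then have almost the same law.

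Call a method **$\varepsilon$-efficient** if, for every law of $(X,Y)$ and every monotone width $\tau$,
$$\mathbb P(\mathrm{cov}<1-\alpha)\le\varepsilon\qquad\text{and}\qquad\mathbb E|\widehat C|\le2\,\mathbb E\tau(S)+\varepsilon.$$

**Theorem 6.2 (Calibration size for oracle length).** *Fix $\alpha,p\in(0,1)$ and a sufficiently small $\varepsilon>0$. Let Assumptions 1 and 2 hold, with features missing independently at rate $p$. Let $n^*(d)$ be the smallest $n$ for which every predictor admits an $\varepsilon$-efficient method, of any form. There are $c,C>0$ such that, for all large $d$,*
$$e^{c\sqrt d}\ \le\ n^*(d)\ \le\ e^{C\sqrt d\log d}.$$
*Algorithm 1 attains the upper bound, also for unknown and unequal rates $p_j\le p$.*

The scale $\sqrt d$ is familiar from the learning of monotone Boolean functions (Bshouty and Tamon, 1996; Blum et al., 1998). Our lower bound uses random monotone formulas of the kind introduced by Talagrand (1996).

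## 7 Conclusion and perspectives

With independently missing features, the exponential number of masks does not prevent distribution-free mask-conditional calibration. Hiding a small share of the test features removes the dimension from the problem, and (1) gives the exact trade-off between that share and the rate.

Several questions remain open:

1. Our guarantee needs independent groups, at least within observed strata. Dependence through a latent variable is not covered.
2. The sharp exponent concerns masking rules. For arbitrary methods, Theorem 6.2 leaves a factor $\log d$ in the exponent.
3. The exponent is small for small $\kappa$, but the hard distributions are artificial. We report no experiments, and the best extrapolation order for common models remains to be studied.

# Appendices

Appendix A proves the guarantees of Section 5.2. Appendix B builds the features used in all lower bounds and proves Proposition 4.1. Appendix C proves Theorem 5.5, and Appendix D the results of Section 6.

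## A Finite-sample guarantees

We use the Hoeffding decomposition (O'Donnell, 2014, Chapter 8). A function $F$ on a finite product probability space is an orthogonal sum $\sum_VF_V$ over sets $V$ of coordinates. The term $F_V$ depends only on the coordinates in $V$ and has mean zero in each of them.

### A.1 The extrapolation weights

**Lemma A.1.** *Let $x_0,\dots,x_K\in[0,1)$ be distinct, with Lagrange weights $w_l$ for extrapolation to $1$. Let $N$ be a sum of independent variables $N_l$ with $\mathbb P(N_l=i)=(1-x_l)x_l^i$ for $i\ge0$. Then, for all $k\ge0$,*
$$\sum_lw_lx_l^k=\mathbb P(K+N\ge k).$$

*Proof.* Fix $z\in(0,1)$ and consider
$$x\mapsto\frac1{1-xz}\Big(1-z^{K+1}\prod_l\frac{x-x_l}{1-x_lz}\Big).$$
The bracket vanishes at $x=1/z$, so this is a polynomial of degree at most $K$. It equals $1/(1-x_lz)$ at each $x_l$. Evaluating it at $x=1$ gives
$$\sum_l\frac{w_l}{1-x_lz}=\frac{1-\mathbb Ez^{K+1+N}}{1-z}=\sum_{k\ge0}z^k\,\mathbb P(K+N\ge k).$$
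Compare the coefficients of $z^k$. ∎

In Algorithm 1 we have $K\le\log_2n$ and $n\kappa\ge16$. Hence $\rho_K\le\kappa/8$, and
$$\sum_l\frac{\rho_l}{\sqrt\kappa}\le\frac{1+\log_2n}{4\sqrt n}+\frac18\le\frac5{16}+\frac18<\frac12.$$
Put $m_k=\sum_lw_l\rho_l^k$. Lemma A.1 and Markov's inequality for $\kappa^{-(K+N)/2}$ give
$$0\le m_k\le\kappa^{(k-K)/2}\prod_l\frac{1-\rho_l}{1-\rho_l/\sqrt\kappa}\le2\kappa^{(k-K)/2}.\tag{3}$$

Put also $\sigma_l=\rho_l-(1-\rho_l)/n\in[0,1)$. These nodes are the images of the $\rho_l$ under an affine map that fixes $1$, so they have the same Lagrange weights. By Lemma A.1,
$$m'_k:=\sum_lw_l\sigma_l^k\in[0,1],\qquad m'_k=1\quad\text{for }k\le K.\tag{4}$$

### A.2 Conditioning on the pattern counts

Let $N_j(v)=\#\{i\le n+1:v_{ij}=v\}$. **In A.2 and A.3, everything is conditional on these counts.** The columns $(v_{ij})_{i\le n+1}$ are then independent across $j$, and each is a uniformly random arrangement. The pairs $Z_i=(X^{(i)},Y^{(i)})$ remain i.i.d. and independent of the masks.

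For $N_j(v)\ge1$, put
$$\mu_j(v)=\frac{N_j(v)}{n+1},\qquad q_j(v)=\frac{N_j(v)-1}n\le\mu_j(v),\qquad a_j(v)=\frac{q_j(v)}{q_j(v)+\kappa(1-q_j(v))}.$$
Then $q_{ij}=q_j(v_{ij})$ and $\pi_{ij}(0)=a_j(v_{ij})$.

Write $S_j=S\cap I_j$ and $A_j=A\cap I_j$. The pairs $(S_j,A_j)$ are independent across $j$. Let $\nu=\bigotimes_j\nu_j$ be the law of $A$. By symmetry, a $0$-masking of any point has law $\nu$.

We assume one of two conditions: either $\bar q=1$, or all groups are single features and each feature is observed in at most $\bar qn+1$ of the $n+1$ points. Put $\lambda=(1+\kappa/\bar q)^{-1}$ and $\theta=\theta(\kappa,\bar q)$.

**Lemma A.2 (Contraction).** *Every function $\varphi$ satisfies $\operatorname{Var}\mathbb E[\varphi(A_j)\mid S_j]\le\lambda\operatorname{Var}\varphi(A_j)$.*

*Proof.* Drop the index $j$, and subtract a constant so that $\varphi(\emptyset)=0$. The conditional expectation at $v$ is $g(v)=a(v)\varphi(v)$, which vanishes if $q(v)=0$. By the law of total variance,
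$$\operatorname{Var}_\nu\varphi-\operatorname{Var}_\mu g=\sum_v\mu(v)a(v)(1-a(v))\varphi(v)^2=\kappa\sum_{v:\,q(v)>0}\frac{\mu(v)(1-q(v))}{q(v)}\,g(v)^2.\tag{5}$$
Since $q\le\mu$, this is at least $\kappa\sum_v(1-\mu(v))g(v)^2$.

By Cauchy–Schwarz and $\mu(v)+\mu(v')\le1$, summing over unordered pairs of distinct patterns,
$$\operatorname{Var}_\mu g=\sum_{\{v,v'\}}\mu(v)\mu(v')(g(v)-g(v'))^2\le\sum_{\{v,v'\}}\big(\mu(v')g(v)^2+\mu(v)g(v')^2\big)=\sum_v(1-\mu(v))g(v)^2.$$
This proves the claim for $\bar q=1$.

For a single feature, there is only one nonempty pattern $v$, and $\operatorname{Var}_\mu g=\mu(v)(1-\mu(v))g(v)^2$. If $q(v)\le\bar q$, then (5) is at least $(\kappa/\bar q)\operatorname{Var}_\mu g$. ∎

**Lemma A.3 (Tilted masks).** *Given $S$, a $\rho_l$-masking of a calibration point has independent components. Component $j$ has law $(1-\sigma_l)\nu_j+\sigma_l\,\mathrm{Law}(A_j\mid S_j)$. In particular, after averaging over $S$, the masking has law $\nu$.*

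*Proof.* Independence follows from that of the columns. Fix $v\ne\emptyset$ with $N_j(v)\ge1$, and let $e=\mathbf 1\{S_j=v\}$. Given $S$, the calibration point has pattern $v$ with probability
$$\frac{N_j(v)-e}n=\mu_j(v)+\frac{\mu_j(v)-e}n,$$
which equals $q_j(v)$ when $e=1$. By (2), its masked component equals $v$ with probability
$$a_j(v)\Big[(1-\rho_l)\Big(\mu_j(v)+\frac{\mu_j(v)-e}n\Big)+\rho_le\Big]=(1-\sigma_l)\,a_j(v)\mu_j(v)+\sigma_l\,a_j(v)e.$$
This is the stated law at $v$. The remaining mass is at $\emptyset$. ∎

### A.3 The error of the extrapolated distribution

For $H\subset\{1,\dots,J\}$, put $f(B,z)=\mathbf 1\{s_B(z)\in H\}$ and $F(B)=\mathbb Ef(B,Z_1)$. Define
$$P_H=\mathbb EF(A),\qquad G_H=\mathbb E[F(A)\mid S],\qquad\widehat G_H=\sum_l\frac{w_l}{nR}\sum_{i,r}f(A_{ilr},Z_i).$$

**Lemma A.4.** $\ \mathbb E(\widehat G_H-G_H)^2\le6n^{-\theta}P_H$.

*Proof.* Let $\Psi_i$ be the expectation of $\sum_lw_lf(A_{il1},Z_i)$ given all masks and data. It is the same function of $(T_i,Z_i,S)$ for every $i$. Let $\overline\Psi=n^{-1}\sum_{i\le n}\Psi_i$. The error is the sum of three orthogonal terms,
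$$\widehat G_H-G_H=\big(\mathbb E[\Psi_1\mid S]-G_H\big)+\big(\overline\Psi-\mathbb E[\Psi_1\mid S]\big)+\big(\widehat G_H-\overline\Psi\big).$$

*Step 1: bias.* Decompose $F=\sum_VF_V$ under $\nu$, and put $\widetilde F_V=\mathbb E[F_V(A)\mid S]$. This function depends on $(S_j)_{j\in V}$ and has mean zero in each of these variables. The $\widetilde F_V$ are therefore orthogonal.

The map $F_V\mapsto\widetilde F_V$ is a tensor product of $|V|$ operators on mean-zero functions. By Lemma A.2, each has norm at most $\sqrt\lambda$. Hence $\|\widetilde F_V\|^2\le\lambda^{|V|}\|F_V\|^2$.

By Lemma A.3, $\mathbb E[F(A_{1l1})\mid S]=\sum_V\sigma_l^{|V|}\widetilde F_V$. The first term is thus $\sum_V(m'_{|V|}-1)\widetilde F_V$. By (4), its mean square is at most
$$\lambda^{K+1}\,\mathbb EF(A)^2\le\lambda^{K+1}P_H.$$

*Step 2: one calibration point.* Condition on $(T_1,Z_1)$, leaving $S$ random. The $e_{1j}$ are then independent Bernoulli variables with means $q_{1j}$. If $q_{1j}\in\{0,1\}$, then $\pi_{1j}(\rho)=q_{1j}$ for all $\rho$, so these groups are not random.

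For the other groups, let $\xi_j$ indicate that group $j$ is kept, and write $a_j=\pi_{1j}(0)$. Expand $f$ as a function of $\xi$:
$$f=\sum_Vc_V\prod_{j\in V}\frac{\xi_j-a_j}{\sqrt{a_j(1-a_j)}}.$$
The coefficients do not depend on $S$. By Parseval's identity, $\sum_Vc_V^2$ is the mean of $f^2=f$ under a $0$-masking. Hence $\mathbb E\sum_Vc_V^2=P_H$.

Formula (2) gives
$$\frac{\pi_{1j}(\rho)-a_j}{\sqrt{a_j(1-a_j)}}=\frac\rho{\sqrt\kappa}\,\chi_j,\qquad\chi_j=\frac{e_{1j}-q_{1j}}{\sqrt{q_{1j}(1-q_{1j})}}.$$
It follows that
$$\Psi_1=\sum_Vc_V\,\kappa^{-|V|/2}\,m_{|V|}\prod_{j\in V}\chi_j.$$
The products of the $\chi_j$ are orthonormal, so (3) yields $\mathbb E\Psi_1^2\le4\kappa^{-K}P_H$.

*Step 3: averaging.* Now condition on $S$. In each group, $v_{1j}$ and $v_{2j}$ are two draws without replacement from $n$ items. For a mean-zero function $\varphi$, this gives $\mathbb E[\varphi(v_{2j})\mid v_{1j},S]=-\varphi(v_{1j})/(n-1)$.

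Let $\sum_V\psi_V$ be the Hoeffding decomposition of $\mathbb E[\Psi_1\mid T_1,S]$ as a function of $T_1$. The groups are independent, and $Z_1,Z_2$ are independent of each other and of the masks. Therefore
$$\operatorname{Cov}(\Psi_1,\Psi_2\mid S)=\sum_{V\ne\emptyset}\Big(\frac{-1}{n-1}\Big)^{|V|}\|\psi_V\|^2\le\frac{\operatorname{Var}(\Psi_1\mid S)}{(n-1)^2}.$$
Thus $\operatorname{Var}(\overline\Psi\mid S)\le\operatorname{Var}(\Psi_1\mid S)/(n-1)$. By Step 2, the second term has mean square at most $4\kappa^{-K}P_H/(n-1)$.

*Step 4: simulation.* Given all masks and data, the indicators $f(A_{ilr},Z_i)$ are independent. Each has overall mean $P_H$, by Lemma A.3. The third term therefore has mean square at most $\sum_lw_l^2P_H/(nR)\le P_H/(2n)$.

Finally, the choice of $K$ gives $\lambda^{K+1}\le n^{-\theta}$ and $\kappa^{-K}\le n^{1-\theta}$. As $n\ge16$, the three bounds sum to at most $(1+\frac{64}{15}+\frac12)n^{-\theta}P_H\le6n^{-\theta}P_H$. ∎

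Let $G(t)=\mathbb P(s_A(Z_{n+1})\le t+U\mid S)$. This is the linear interpolation of the values $G_{\{1,\dots,t\}}$ at integers. Put $\Delta=\sup_{t\in[0,J]}|\widehat G(t)-G(t)|$. The supremum is attained at an integer, and the difference vanishes at $t=J$.

We use the dyadic argument of Rademacher and Menshov. For an integer $t<J$, the set $\{1,\dots,t\}$ is a disjoint union of at most $L$ dyadic intervals, with lengths among $1,2,\dots,2^{L-1}$. Hence $\Delta^2\le L\sum_H(\widehat G_H-G_H)^2$, where $H$ ranges over all such intervals. For each of the $L$ lengths, the $P_H$ sum to at most one. Lemma A.4 gives
$$\mathbb E\Delta^2\le6L^2n^{-\theta}.\tag{6}$$

### A.4 Proofs of the statements of Section 5.2

*Proof of Theorem 5.1.* We have $\mathrm{cov}=G(\hat t)$ and $\widehat G(\hat t)=1-\alpha$, so $|\mathrm{cov}-(1-\alpha)|\le\Delta$. Averaging (6) over the counts gives part 1.

For part 3, the condition of A.2 can fail only if some feature is observed in more than $\bar qn$ calibration points. By Hoeffding's inequality, this has probability at most $de^{-2n(\bar q-q)^2}$. On that event the squared coverage error is at most one.

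For part 2, fix a nonempty pattern $v$ with count $N=N_j(v)\ge1$. Given the counts, the test point has this pattern and loses it with probability
$$\mu_j(v)(1-a_j(v))=\kappa\,(1-\mu_j(v))\,\frac N{N-1+\kappa(n+1-N)}\le\frac n{n-1}\,\kappa\,(1-\mu_j(v)).$$
The inequality follows from $n-N\le n\kappa(n+1-N)$, which holds because $n\kappa\ge1$. For a single feature, the expectation of $1-N_j(v)/(n+1)$ is $p_j$. For a general group, sum over its nonempty patterns. ∎

*Proof of Corollary 5.3.* Condition on all labels. Let $n_W$ be the number of calibration points with the test label, and write $\theta=\theta(\kappa,1)$.

If $n_W\ge16/\kappa$, Theorem 5.1 bounds the mean squared error by $7L^2(n_W+1)^{-\theta}$. Otherwise the error is at most one, while
$$(n_W+1)^\theta\le17(1+1/\kappa)^\theta=17(1+\kappa)\le34.$$
In both cases the error is at most $34L^2(n_W+1)^{-\theta}$.

The bound $\mathbb E[1/(1+\mathrm{Bin}(n,x))]\le1/((n+1)x)$ gives $\mathbb E[1/(n_W+1)]\le|\mathcal W|/(n+1)$. Jensen's inequality concludes. ∎

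*Computation.* For nodes with spacing $h$, we have $|w_l|\le h^{-K}/(l!\,(K-l)!)$, so $\sum_l|w_l|\le(2/h)^K/K!$. Together with $\kappa^{-K}\le n$ and $K\le\log_2n$, this gives both evaluation counts.

With $h=\eta\kappa/(K+1)$, the nodes stay in $[0,\kappa]$. Each $\rho_l/\sqrt\kappa$ is at most $1/2$, and their sum is at most $5/16+\eta K/2$. The factor $2$ in (3) becomes $2e^{\eta K}$. This multiplies the bound of Step 2 by at most $n^{3\eta}$, and nothing else changes.

## B Hard distributions

We use a classical secret-sharing construction (Ito et al., 1987; Benaloh and Leichter, 1988).

**Lemma B.1.** *Let $(Z_B)$ be $[0,1)$-valued random variables, called secrets, indexed by a family of nonempty subsets of $[d]$. There is a fixed randomized map from the secrets to $X\in\mathbb R^d$ such that, for every $A\subset[d]$:*

1. *$X_A$ determines $(Z_B)_{B\subset A}$;*
2. *the law of $X_A$ given all the secrets depends only on $(Z_B)_{B\subset A}$.*

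*Proof.* Independently for each $B$, draw $(\xi_{B,j})_{j\in B}$ uniformly among the tuples in $[0,1)^B$ whose sum is $Z_B$ modulo one. Let $X_j$ encode $(\xi_{B,j})_{B\ni j}$ through a Borel isomorphism onto $\mathbb R$.

If $B\subset A$, then $X_A$ contains all the shares of $Z_B$. Otherwise it contains a proper subset of them, and these are independent uniform variables whatever the value of $Z_B$. ∎

*Proof of Proposition 4.1.* Let $Y$ and $Y'$ be independent and uniform on $[0,1)$. Index the secrets by the subsets of size $b$, and generate $X$ by Lemma B.1. Under $P$, every secret equals $Y$. Under $P'$, set $Z_B=Y'$ for $B\subset S_0$ and $Z_B=Y$ otherwise.

A calibration point with $|T_i\cap S_0|<b$ sees no modified secret. The observed calibration sets under $P$ and $P'$ are therefore within total variation $n\mathbb P(|T_1\cap S_0|\ge b)$. The test features $X_{S_0}$ have the same law under $P$ and $P'$.

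Under $P'$, the test response is independent of $X_{S_0}$. Validity on $S_0$ thus forces $\mathbb E_{P'}[\,|\widehat C\cap[0,1]|\mid S=S_0]\ge1-\alpha$. This length lies in $[0,1]$, so the total variation bound transfers the inequality to $P$. ∎

## C Optimality of the exponent

**The budget of Algorithm 1.** Given that test feature $j$ is observed, $1-q_{n+1,j}$ has the law of $\mathrm{Bin}(n,p)/n$. The feature is hidden with probability $\kappa x/(1-(1-\kappa)x)$ at $x=1-q_{n+1,j}$. This function is $1/\kappa$-Lipschitz and equals $\gamma$ at $x=p$. The expected number of hidden features is thus at most $(\gamma+1/(2\kappa\sqrt n))qd$.

*Proof of Theorem 5.5.* Constants depend only on $\alpha,p,\kappa$, and $n$ is large. Put
$$\eta=\frac1{\log n},\qquad\lambda=\frac q{q+\kappa},\qquad k=\Big\lceil\frac{\log n}{\log(1/\kappa+1/q)}\Big\rceil,\qquad b=\lfloor(1-\gamma-3\eta)qd\rfloor.$$
Note that $k\eta=O(1)$. Below, $B$ and $B'$ always have size $b$.

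*Step 1: geometry.* For a nonempty proper subset $T$ of $[d]$, define the unit vector
$$u_T=\frac{\mathbf 1_T-(|T|/d)\,\mathbf 1_{[d]}}{\sqrt{|T|(1-|T|/d)}}.$$
For $B\subsetneq T$, a direct computation gives
$$\langle u_B,u_T\rangle=c_T:=\sqrt{\frac{b(d-|T|)}{|T|(d-b)}},$$
and shows that $u_B$ and $c_Tu_T$ agree outside $T$. With $r_T=1-c_T^2$, we can therefore write
$$u_B=c_Tu_T+\sqrt{r_T}\,v_B,\tag{7}$$
where $v_B$ is a unit vector supported on $T$ and orthogonal to $u_T$.

Each pair $(S,T_i)$ splits $[d]$ into four cells. Let $\mathcal E$ be the event that, for all $i\le n$, every cell size is within $q\eta d/2$ of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le8ne^{-q^2\eta^2d/2}=o(\eta)$. On $\mathcal E$, for each calibration mask $T$,
$$c_S^2=\lambda+O(\eta),\quad c_T^2=\lambda+O(\eta),\quad\langle u_T,u_S\rangle=O(\eta),\quad\|u_S|_T\|^2=q+O(\eta).\tag{8}$$
Here $u_S|_T$ is $u_S$ with its coordinates outside $T$ set to zero. We used the identity $(1-\gamma)p/(1-(1-\gamma)q)=\lambda$.

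*Step 2: a prior on distributions.* Let $\Gamma$ be a tensor of order $k$ with independent standard Gaussian entries, and set
$$g(B)=d^{-1/2}\langle\Gamma,u_B^{\otimes k}\rangle.$$
Each $g(B)$ is $\mathcal N(0,1/d)$. The event $\mathcal E'=\{\max_B|g(B)|\le2\}$ therefore fails with probability at most $2^{d+1}e^{-2d}=o(\eta)$.

Given $\Gamma$, a data point is generated as follows. Draw $Y$ uniformly from the two labels $0$ and $1/2$. Independently, draw a centered Gaussian process $h$ with covariance
$$\frac1{1+k(1-\langle u_B,u_{B'}\rangle)}.$$
This is a valid covariance, being a power series in $\langle u_B,u_{B'}\rangle$ with nonnegative coefficients. Let $Z_B$ equal $Y$ if $g(B)+h(B)\ge0$, and the other label otherwise. Generate $X$ by Lemma B.1. Since $h(B)$ has unit variance, $Z_B=Y$ with probability $\Phi(g(B))$, where $\Phi$ is the standard normal distribution function.

For $|A|\ge b$, let $B(A)$ consist of the $b$ smallest elements of $A$. Set $s_A(x,y)=1$ if $|A|\ge b$ and $y$ equals the secret $Z_{B(A)}$ decoded from $x_A$. Set $s_A(x,y)=2$ otherwise. This score does not depend on $\Gamma$. It suffices to bound the error on average over $\Gamma$.

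*Step 3: one direction remains unknown.* Fix masks in $\mathcal E$. Let $\zeta=\langle\Gamma,u_S^{\otimes k}\rangle$ and $\Gamma^\perp=\Gamma-\zeta u_S^{\otimes k}$. Then $\zeta$ is standard normal and independent of $\Gamma^\perp$. We have
$$g(B)=g^\perp(B)+d^{-1/2}\zeta\,\langle u_B,u_S\rangle^k,$$
where $g^\perp$ is determined by $\Gamma^\perp$.

Consider a calibration point with mask $T$, and write $r=r_T$. By Lemma B.1, its observed data can be generated from $Y$ and the values of $g+h$ on subsets of $T$. By (7), the covariance of $h$ on these subsets is
$$\frac1{1+kr(1-\langle v_B,v_{B'}\rangle)}=\sum_{m\ge0}\beta_m\langle v_B,v_{B'}\rangle^m,\qquad\beta_m=\frac{(kr)^m}{(1+kr)^{m+1}}.$$
For $m\le k$, we have $\beta_m\ge e^{-1/r}/(1+k)$. On subsets of $T$ we may thus realize
$$h(B)=\sum_{m\ge0}\sqrt{\beta_m}\,\langle W_m,v_B^{\otimes m}\rangle,$$
with independent standard Gaussian tensors $W_m$.

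By (7) again, $\langle u_B,u_S\rangle=\delta+\langle w,v_B\rangle$, where $\delta=c_T\langle u_T,u_S\rangle$ and $w=\sqrt r\,u_S|_T$. Expand the $k$-th power by the binomial formula. On subsets of $T$, the process $g+h$ is then a function of $\Gamma^\perp$ and of the shifted tensors $W_m+\zeta D_m$, where
$$D_m=\frac1{\sqrt{d\beta_m}}\binom km\delta^{k-m}w^{\otimes m}\quad(m\le k),\qquad D_m=0\quad(m>k).$$
By (8), $\delta=O(\eta)$ and $\|w\|^2=q(1-\lambda)+O(\eta)$. Moreover $q(1-\lambda)=(1/\kappa+1/q)^{-1}$. Hence
$$\sum_m\|D_m\|^2\le\frac{(1+k)e^{1/r}}d\,(|\delta|+\|w\|)^{2k}\le\frac{Ck}{dn}\le\frac1n.$$

Let $\mathcal G$ be generated by the masks, $\Gamma^\perp$, the calibration labels, the shifted tensors of all calibration points, and all auxiliary calibration randomness. On $\mathcal E$, it determines $\mathcal D$, and hence the rule's choices $Q$ and $t$. The squared shifts sum to at most one over the $n$ points. By Gaussian conjugacy, $\zeta$ given $\mathcal G$ is normal with a variance $\varsigma^2\in[1/2,1]$.

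*Step 4: the coverage depends on that direction.* Put
$$\omega=Q(|A|\ge b),\qquad\overline F=\sum_{|A|\ge b}Q(A)\,\Phi\big(g(B(A))\big).$$
Under the law indexed by $\Gamma$,
$$\mathrm{cov}=(t-1)_++\min(t,2-t)\,\overline F.$$
Let $c_\alpha=\min(\alpha,1-\alpha)/2$. If $\min(t,2-t)<c_\alpha$, the coverage misses $1-\alpha$ by at least $c_\alpha$. Otherwise its conditional variance is at least $c_\alpha^2\operatorname{Var}(\overline F\mid\mathcal G)$. In both cases, on $\mathcal E$,
$$\mathbb E\big[(\mathrm{cov}-(1-\alpha))^2\mid\mathcal G\big]\ge c_\alpha^2\operatorname{Var}(\overline F\mid\mathcal G).\tag{9}$$

Every $B\subset S$ has the same overlap $\langle u_B,u_S\rangle=c_S$, whichever features were hidden. Therefore
$$\partial_\zeta\overline F\ \ge\ d^{-1/2}c_S^k\,\Phi'(2)\,\omega\,\mathbf 1_{\mathcal E'}.$$
By (8), $c_S^{2k}\ge c\lambda^k\ge c\lambda\,n^{-\theta(\kappa,q)}$. Cauchy–Schwarz and Gaussian integration by parts now give
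$$\operatorname{Var}(\overline F\mid\mathcal G)\ge\frac{\operatorname{Cov}(\overline F,\zeta\mid\mathcal G)^2}{\varsigma^2}=\varsigma^2\,\mathbb E[\partial_\zeta\overline F\mid\mathcal G]^2\ge\frac{c'\,n^{-\theta(\kappa,q)}}d\,\mathbb E[\omega\mathbf 1_{\mathcal E'}\mid\mathcal G]^2.\tag{10}$$

It remains to use the budget. By Markov's inequality, the rule hides at most $(\gamma+2\eta)qd$ features with probability at least $\eta/(\gamma+2\eta)\ge\eta$. On $\mathcal E$ we have $|S|\ge(1-\eta)qd$, so this leaves $|A|\ge b$. Hence
$$\mathbb E[\omega\mathbf 1_{\mathcal E\cap\mathcal E'}]\ge\eta-o(\eta)\ge\eta/2.$$
Integrate (9) and (10) over $\mathcal E$ and apply Jensen's inequality. The average error is at least $c''\eta^2n^{-\theta(\kappa,q)}/d$, as claimed. ∎

## D Oracle length

*Proof of Proposition 6.1.* By (6) and Chebyshev's inequality, $\mathbb P(\Delta>\varepsilon/4)\le\delta$. Outside this event, $\mathrm{cov}\ge1-\alpha$.

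Fix $u\in(0,1)$. Suppose that $\Delta\le\varepsilon/4$ and $\mathbb P(\tau(A)>u\mid\text{masks})\le\varepsilon/4$. Then $G(\lceil Ju\rceil)\ge1-\alpha+3\varepsilon/4$. So $\widehat G(\lceil Ju\rceil)\ge1-\alpha+\varepsilon/2$, and $\hat t\le Ju+1$.

Applying Markov's inequality on the event $\{\tau(S)\le u\}$, we get
$$\mathbb P\Big(\frac{\hat t-1}J>u\Big)\le\mathbb P(\tau(S)>u)+\delta+\frac4\varepsilon\,\mathbb P\big(\tau(S)\le u<\tau(A)\big).$$
Integrate over $u$, using $\tau(A)\ge\tau(S)$. The result follows from $|\widehat C|\le2(\hat t+1)/J$. ∎

*Proof of Theorem 6.2, upper bound.* Without conditioning on the counts, $A$ still has independent coordinates, since each depends on its own column of masks only. By Theorem 5.1(2), its missing rates lie in $[p_j,(1+2\kappa)p_j]$.

In each coordinate, the Kullback–Leibler divergence from the law of $S$ is at most the $\chi^2$ divergence, which is at most $4\kappa^2/(1-p)$. Pinsker's inequality gives
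$$\mathbb E[\tau(A)-\tau(S)]\le\kappa\sqrt{2d/(1-p)}.$$
Take $J=\lceil12/\varepsilon\rceil$ and $\kappa=\frac{\varepsilon^2}{24}\sqrt{(1-p)/(2d)}$. By Proposition 6.1, the algorithm is $\varepsilon$-efficient once $\delta\le\varepsilon/6$ and $n\ge16/\kappa$. Since $\theta(\kappa,1)\ge\kappa/(2\log(2/\kappa))$, both conditions hold when $\log n\ge C\sqrt d\log d$. ∎

*Proof of Theorem 6.2, lower bound.* Let $\varepsilon\le\alpha/2$ and $q=1-p$. Put $k=\lceil\sqrt d\rceil$, $s_0=\lfloor qd\rfloor$ and $\varpi=1/\binom{s_0}k$. Form a random family $\mathcal B$ by including each subset of size $k$ independently with probability $\varpi$. Call a set *good* if it contains a member of $\mathcal B$, and *bad* otherwise.

*Step 1: the distributions.* Given $\mathcal B$, draw $Y$ uniformly on $[0,1)$, and an independent coin that succeeds with probability $1-\alpha/2$. For $|B|=k$, set $Z_B=Y$ if $B\in\mathcal B$ and the coin succeeds, and $Z_B=1/2$ otherwise. Generate $X$ by Lemma B.1.

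Let $\hat f_A$ return the first secret visible from $A$ that differs from $1/2$, and $1/2$ if there is none. This predictor does not depend on $\mathcal B$. Setting $\tau=0$ on good sets and $\tau=(1-\alpha+\varepsilon)/2$ on bad sets defines a monotone width.

*Step 2: an efficient method recognizes bad masks.* Consider an $\varepsilon$-efficient method. Let $\ell=\ell(\mathcal D,S)$ be the expected length of $\widehat C\cap[0,1]$ when the test features are generated with all secrets equal to $1/2$.

If $S$ is bad, then $\mathrm{cov}=\ell$ and the conditional expected length is at least $\ell$. If $S$ is good, that length is at least $\alpha\ell/2$, because the coin may fail. Averaging the two efficiency requirements over $\mathcal B$ gives
$$\mathbb P(\text{bad},\ \ell<1-\alpha)\le\varepsilon,\qquad\mathbb E[\ell\mathbf 1_{\rm bad}]+\frac\alpha2\,\mathbb E[\ell\mathbf 1_{\rm good}]\le(1-\alpha)\mathbb P(\text{bad})+2\varepsilon.$$
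The first inequality implies $\mathbb E[\ell\mathbf 1_{\rm bad}]\ge(1-\alpha)\mathbb P(\text{bad})-\varepsilon$. The second then yields $\mathbb E[\ell\mathbf 1_{\rm good}]\le6\varepsilon/\alpha$. Guessing "bad" exactly when $\ell\ge1-\alpha$ is therefore wrong with probability at most
$$\varepsilon+\frac{6\varepsilon}{\alpha(1-\alpha)}.\tag{11}$$

*Step 3: recognition needs many points.* By the central limit theorem, $s_0\le|S|\le s_0+\sqrt d$ with probability at least some $c_1>0$ depending only on $p$. Fix such an $S$. For large $d$,
$$1\le\varpi\binom{|S|}k\le\Big(1+\frac{\sqrt d}{s_0-k+1}\Big)^k\le C_1:=e^{2/q}.$$
Suppose that $nq^kC_1\le1/8$. Reveal all masks, and reveal for every $k$-subset of a calibration mask whether it belongs to $\mathcal B$. By Lemma B.1, $\mathcal D$ carries no further information about $\mathcal B$.

Let $N$ be the number of revealed $k$-subsets of $S$. Then $\mathbb E[\varpi N\mid S]\le nq^kC_1\le1/8$. By Markov's inequality and a union bound, with probability at least $5/8$ we have $\varpi N\le1/2$ and no revealed subset of $S$ belongs to $\mathcal B$. In that case, the posterior probability that $S$ is bad is
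$$(1-\varpi)^{\binom{|S|}k-N}\in\big[e^{-2C_1},\,e^{-1/2}\big].$$
Every guess is thus wrong with probability at least $\frac58c_1e^{-2C_1}$. For small enough $\varepsilon$, this contradicts (11). Hence $n>q^{-k}/(8C_1)\ge e^{c\sqrt d}$ for large $d$. ∎
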